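# Non-Convex Utility-Optimal Random Access: Exact Approximation Threshold, Local Algorithm, and Matching Limits

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study $\alpha$-fair network utility maximization (NUM) for slotted random access with $0\le\alpha<1$ and arbitrary interference sets. Persistent probabilities are confined between a floor $P^{\min}$ and a cap $P^{\max}$. The problem is non-convex, and we ask what fraction of its optimal utility an efficient algorithm can guarantee on every topology. The answer is

$$\operatorname{sech}\tau,\qquad \tau=(1-\alpha)\ln(P^{\max}/P^{\min}).$$

First, a deterministic polynomial-time algorithm comes arbitrarily close to this fraction. A distributed version does so in expectation, using two shared random numbers. For bounded degrees, its number of rounds does not depend on the network size $N$. Second, exceeding the fraction by any constant is NP-hard for every fixed $\alpha$, $P^{\min}$, and $P^{\max}$, by the recent factor-two hardness theorem for vertex cover. It is also impossible in $o(\log N)$ rounds, without any complexity assumption. Both limits hold with equal peak rates and one link per node, on topologies with asymmetric interference. Third, with one link per node, negligible floors, and at most $\Delta$ interferers per link, the same threshold appears as $\Delta\to\infty$ and $(1-\alpha)\ln\Delta\to\tau$. Finally, bipartite topologies with one link per node can be solved to any accuracy.

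*Index Terms*—Network utility maximization, random access, $\alpha$-fair utility functions, non-convex optimization, approximation threshold, local algorithms.

## I. INTRODUCTION

In a slotted random access network, each node transmits on each of its links with a fixed persistent probability. Network utility maximization (NUM) selects these probabilities to balance throughput against fairness, and the parameter $\alpha$ of the $\alpha$-fair utility [6] sets the balance.

For $\alpha\ge1$ the problem is well understood. The case $\alpha=1$ has a local closed-form solution [2], and a logarithmic change of variables makes the problem convex for all $\alpha\ge1$ [3]. Spatial models and throughput-fairness tradeoffs are studied in [4], [5].

The range $\alpha<1$, which favors throughput, was taken up by Mohsenian-Rad, Huang, Chiang, and Wong [1]. Their model has a floor $P^{\min}$ and a cap $P^{\max}$ on the persistent probabilities. They give best-response algorithms, together with sufficient conditions on $\alpha$, $P^{\min}$, $P^{\max}$, and the network under which the stationary point is unique. Such conditions say nothing about the networks that violate them, where a best-response fixed point can have an arbitrarily small fraction of the optimal utility (Section V).

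In this paper, we ask a different question about the same three parameters. *Given only $\alpha$, $P^{\min}$, and $P^{\max}$, how much of the optimal utility can be guaranteed on every topology?* Let $\tau=(1-\alpha)\ln(P^{\max}/P^{\min})$. Keeping every link at its floor guarantees the fraction $e^{-\tau}$. We know of no better earlier guarantee for general topologies, and of no earlier determination of the best possible one.

Our answer has four parts. First, a relaxation followed by a biased rounding guarantees any fraction below $\operatorname{sech}\tau$, for arbitrary topologies, peak rates, and numbers of links per node. The loss is therefore at most $\tau^2/2$, up to the chosen accuracy, whereas the floor policy can lose about $\tau$. Second, no larger fraction can be guaranteed on all topologies, either in polynomial time (unless P = NP) or in $o(\log N)$ communication rounds. Third, the threshold survives when the floor is negligible. With one link per node and at most $\Delta$ interferers per link, $\Delta$ takes the place of $P^{\max}/P^{\min}$ in the limit where $\Delta\to\infty$ and $(1-\alpha)\ln\Delta$ converges. Finally, the loss can be made arbitrarily small on bipartite topologies with one link per node.

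A related line of work proves NP-hardness of utility maximization for power control [7]. Our tools come from combinatorial optimization:

- The relaxation applies the Lovász extension [9], in the quantile form of Bach [10], to each link separately, in the spirit of roof duality [11].
- Its prices come from the greedy procedure of Edmonds [8] and drive multiplicative weights [13].
- Rounding with a common random threshold is standard [12].
- The limits rest on the hardness of vertex cover [14]–[16], [19] and on the high-girth argument of Linial [17].

What is new here is the rounding inequality with constant $\operatorname{sech}\tau$, and a family of networks that matches it for all values of the three parameters.

Section II gives the model, and Section III the algorithm. Section IV proves its guarantee and the matching limits. Section V compares it with best response, and Section VI concludes. Proofs are in the Appendix.

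## II. SYSTEM MODEL

We use the model of [1]. There is a set $\mathcal N$ of $N$ nodes and a set $\mathcal L$ of $L$ links. Node $n$ has a set $\mathcal L_n$ of $L_n\ge1$ outgoing links; nodes that only receive are omitted. Its *action* is the vector $\mathbf p_n=(p_i,\ i\in\mathcal L_n)$ of persistent probabilities, with *total* $|\mathbf p_n|=\sum_{i\in\mathcal L_n}p_i$. The feasible actions are

$$\mathcal P_n=\{\mathbf p_n:\ p_i\ge P_n^{\min}\ \ \forall i\in\mathcal L_n,\ \ |\mathbf p_n|\le P_n^{\max}\},$$

where $0<L_nP_n^{\min}\le P_n^{\max}<1$. Let $\mathcal P=\prod_n\mathcal P_n$.

Link $i\in\mathcal L_n$ has a peak rate $\gamma_i>0$ and an arbitrary set $\mathcal N_i\subseteq\mathcal N\setminus\{n\}$ of interferers. Its average rate is

$$r_i(\mathbf p)=\gamma_ip_i\prod_{s\in\mathcal N_i}(1-|\mathbf p_s|).\tag{1}$$

Throughout, $\alpha\in[0,1)$ and $\beta=1-\alpha$. Dropping the factor $1/\beta$ from the $\alpha$-fair utility, the problem is

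$$U^*=\max_{\mathbf p\in\mathcal P}U(\mathbf p),\qquad U(\mathbf p)=\sum_{i\in\mathcal L}r_i(\mathbf p)^\beta.\tag{NUM}$$

An algorithm *guarantees the fraction* $\rho$ if it returns $\mathbf p\in\mathcal P$ with $\mathbb E\,U(\mathbf p)\ge\rho U^*$. We write $\Delta$ for an upper bound on $|\mathcal N_i|$, put $L^{\max}=\max_nL_n$, and define

$$\tau=\beta\max_{n}\ln\frac{P_n^{\max}}{P_n^{\min}},\qquad a=e^{-\tau}.\tag{2}$$

Our guarantees remain valid if $\tau$ is replaced by any larger number.

Let $\bar u_i=\max_{\mathbf p\in\mathcal P}r_i(\mathbf p)^\beta$. This maximum is attained by raising $p_i$ as far as possible and keeping all other links at their floors. If every link is at its floor, then $r_i^\beta\ge a\bar u_i$ for all $i$. Hence the floor policy guarantees the fraction $e^{-\tau}$. Since also $\bar u_i\le U^*$, we have

$$\sum_{i\in\mathcal L}\bar u_i\le\min\{e^\tau,L\}\,U^*.\tag{3}$$

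Two nodes are *neighbors* if one interferes with a link of the other. In one *round*, each node may exchange messages with all its neighbors. Nodes have distinct identifiers and may share random bits. Our impossibility results allow unlimited message size and computation, and allow the nodes to know $N$.

## III. ALGORITHMS

In this section, we relax problem (NUM), show how to round the relaxation, and solve it by message passing.

### A. Relaxation and Rounding

*1) The Relaxed Problem:* For $i\in\mathcal L_n$, let $\mathcal A_i=\{n\}\cup\mathcal N_i$. Then $r_i(\mathbf p)^\beta=\prod_{s\in\mathcal A_i}y_{i,s}(\mathbf p_s)$, where

$$y_{i,n}(\mathbf p_n)=(\gamma_ip_i)^\beta,\qquad y_{i,s}(\mathbf p_s)=(1-|\mathbf p_s|)^\beta\quad(s\in\mathcal N_i).$$

Let each node $s$ hold a finitely supported distribution $\mu_s$ on $\mathcal P_s$. Let $Y_{i,s}(t)$, $t\in(0,1)$, be the nonincreasing function that has, for uniform $t$, the law of $y_{i,s}(\mathbf p_s)$ under $\mu_s$. Define

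$$V_i(\boldsymbol\mu)=\int_0^1\prod_{s\in\mathcal A_i}Y_{i,s}(t)\,dt,\qquad V(\boldsymbol\mu)=\sum_{i\in\mathcal L}V_i(\boldsymbol\mu).\tag{4}$$

On point masses, $V$ equals $U$. In general $V$ is optimistic, because each link assumes that it is most active exactly when its interferers are least active. All links need not be able to have this at once.

*2) Rounding:* Node $n$ sorts the actions in the support of $\mu_n$ by increasing total, breaking ties in a fixed way. It lays them along $(0,1)$ as consecutive intervals whose lengths are their probabilities. Let $\mathbf p_n(t)$ be the action that covers $t$. All nodes use the same $t$, drawn with density

$$\varphi(t)=\begin{cases}2/(1+a^2),&0<t\le1/2,\\ 2a^2/(1+a^2),&1/2<t<1.\end{cases}\tag{5}$$

**Theorem 1:** For every $\boldsymbol\mu$ and every link $i$,

$$\int_0^1r_i(\mathbf p(t))^\beta\,\varphi(t)\,dt\ \ge\ \operatorname{sech}\tau\cdot V_i(\boldsymbol\mu).\tag{6}$$

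Appendix A contains the proof. A common $t$ aligns the interferers of every link as (4) assumes, so only the link's own factor can be out of order. That factor varies by a ratio of at most $1/a$, and the bias toward quiet states compensates for it.

### B. A Distributed MAC Algorithm

*1) Discretization:* Fix $\varepsilon\in(0,1)$, and set

$$\eta=\varepsilon/4,\qquad K=\lceil2(\Delta+1)L^{\max}/\eta\rceil,\qquad h_n=(P_n^{\max}-L_nP_n^{\min})/K.$$

The grid $\mathcal G_n\subseteq\mathcal P_n$ consists of the actions $p_i=P_n^{\min}+k_ih_n$ with integers $k_i\ge0$ and $\sum_{i\in\mathcal L_n}k_i\le K$. Let $\mathcal G=\prod_n\mathcal G_n$.

**Lemma 1:** For each $\mathbf p\in\mathcal P$ there is $\tilde{\mathbf p}\in\mathcal G$ with $r_i(\tilde{\mathbf p})\ge(1-\eta)^2r_i(\mathbf p)$ for all $i$.

*2) Prices:* Fix a link $i$ and distributions $\mu_s$ on $\mathcal G_s$. For $s\in\mathcal A_i$, let $v_{s,0}<v_{s,1}<\cdots$ be the values of $y_{i,s}$ on $\mathcal G_s$, of which there are at most $K+1$. Let $\theta_{s,l}$ be the probability under $\mu_s$ that $y_{i,s}\ge v_{s,l}$.

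List the pairs $(s,l)$ with $l\ge1$ in order of nonincreasing $\theta_{s,l}$, placing smaller $l$ first in ties. Start from the product $b_i=\prod_sv_{s,0}$ and go through the list. Step $(s,l)$ raises factor $s$ from $v_{s,l-1}$ to $v_{s,l}$. Let $w_{s,l}$ be the resulting increase of the product. The *price* that link $i$ offers to node $s$ is

$$g_{i,s}(\mathbf p_s)=\sum_{l\ge1:\ v_{s,l}\le y_{i,s}(\mathbf p_s)}w_{s,l}.\tag{7}$$

**Lemma 2:** We have $0\le g_{i,s}\le\bar u_i$, and

$$V_i(\boldsymbol\mu)=b_i+\sum_{s\in\mathcal A_i}\mathbb E_{\mu_s}g_{i,s},\tag{8}$$

$$r_i(\mathbf p)^\beta\le b_i+\sum_{s\in\mathcal A_i}g_{i,s}(\mathbf p_s),\qquad\forall\,\mathbf p\in\mathcal G.\tag{9}$$

Both lemmas are proved in Appendix B.

*3) The Algorithm:* Let $\Lambda$ be any number that is at least $\min\{e^\tau,L\}$, and set

$$T=\left\lceil(\Delta+1)\,\Lambda\,L^{\max}\ln(K+1)/\eta^2\right\rceil.\tag{10}$$

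The nodes know these constants and $\tau$. They share two independent random numbers: $m^*$, uniform on $\{1,\dots,T\}$, and $t$, with density (5).

---

**Algorithm 1** – Executed by each node $n\in\mathcal N$.

1. Obtain the fixed parameters of the neighbors, and the values $\bar u_i$ of the links with $n\in\mathcal A_i$. Set $B_n=\sum_{i:\,n\in\mathcal A_i}\bar u_i$, and set $S_n\equiv0$ on $\mathcal G_n$.
2. **for** $m=1,\dots,m^*$ **do**
   - Set $\mu_n\propto\exp(\eta S_n/B_n)$. Announce the distribution of $|\mathbf p_n|$.
   - For each $i\in\mathcal L_n$, compute (7) and send $g_{i,s}$ to each $s\in\mathcal N_i$.
   - Add $G_n=\sum_{i:\,n\in\mathcal A_i}g_{i,n}$ to $S_n$.
3. Using the last $\mu_n$, adopt and announce the total $|\mathbf p_n(t)|$.
4. Among the grid actions with this total, output one that maximizes $\sum_{i\in\mathcal L_n}r_i^\beta$, given the announced totals.

---

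Each message in the loop is a table of at most $K+1$ numbers. The output is one fixed vector of persistent probabilities, so the shared random numbers are not used to schedule slots. The same algorithm applies to every topology.

## IV. OPTIMALITY, HARDNESS, AND LOCALITY

### A. Given Floors and Caps

**Theorem 2:** On every network, Algorithm 1 guarantees the fraction $(1-\varepsilon)\operatorname{sech}\tau$ in $2T+O(1)$ rounds. A deterministic centralized version guarantees the same fraction in time polynomial in the input size and $1/\varepsilon$.

The proof is in Appendix C. With $\Lambda=e^\tau$, the number of rounds depends on neither $N$ nor the peak rates.

Call a topology *bipartite* if the nodes are divided into two known classes, and every $\mathcal N_i$ lies in the class that does not contain the transmitter of link $i$. Examples are chains, trees, and square grids of transmitters in which only adjacent transmitters interfere.

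**Theorem 3:** Suppose that the topology is bipartite and $L_n=1$ for all $n$. Draw $t$ uniformly, and let the second class use $1-t$ in place of $t$. Then Theorem 2 holds with the fraction $1-\varepsilon$.

This is also proved in Appendix C. In this case $U$ becomes supermodular when the order of the probabilities in one class is reversed, so tractability is also an instance of the principle in [10].

We now show that $\operatorname{sech}\tau$ cannot be improved in general. Call a network *plain* if each node has one link, all peak rates equal $1$, and all nodes have the same bounds $P^{\min}<P^{\max}$. For a graph $H$, let $\iota(H)$ be the size of a largest independent set divided by the number of vertices.

**Proposition 1:** Fix $\alpha$, $P^{\min}$, $P^{\max}$, and $\delta>0$, and let $c=a/(1-a)$. From any graph $H$, one can construct in polynomial time a plain network such that

$$\left|\,U^*/C-c-(1-a)\,\iota(H)\,\right|\le\delta.\tag{11}$$

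Here $C>0$ is explicit and depends on $H$ only through its order and maximum degree.

The construction is in Appendix D. Its link to Theorem 1 is the identity

$$\frac{c+(1-a)/2}{c}=1+\frac{(1-a)^2}{2a}=\cosh\tau.\tag{12}$$

We use the following result: *for every $\delta>0$, it is NP-hard to distinguish graphs with $\iota\ge1/2-\delta$ from graphs with $\iota\le\delta$.* Khot and Regev [14] proved it under the Unique Games Conjecture. It is proved unconditionally in the recent preprint [15, Theorem 1.1].

**Theorem 4:** Fix $\alpha\in[0,1)$, rational $0<P^{\min}<P^{\max}<1$, and $\varepsilon>0$. It is NP-hard to guarantee the fraction $\operatorname{sech}\tau+\varepsilon$ on plain networks.

The earlier unconditional gap of $1-1/\sqrt2-\delta$ versus $\delta$ [16] gives the same statement with $[1+(2-\sqrt2)(\cosh\tau-1)]^{-1}$ in place of $\operatorname{sech}\tau$. The next limit needs no complexity theory.

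**Theorem 5:** Fix $\alpha\in[0,1)$, $0<P^{\min}<P^{\max}<1$, and $\varepsilon>0$. There are constants $\Delta$ and $c_0>0$ such that the following holds for infinitely many $N$. No algorithm with at most $c_0\ln N$ rounds guarantees the fraction $\operatorname{sech}\tau+\varepsilon$ on all plain networks with $N$ nodes and at most $\Delta$ interferers per link.

Theorems 4 and 5 are proved in Appendix E. Thus, for bounded degrees, a constant number of rounds approaches $\operatorname{sech}\tau$, while exceeding it by a constant can require $\Omega(\log N)$ rounds.

### B. Negligible Floors

If the floors are tiny, then $\tau$ is large and Theorem 2 says little. In that case the nodes should raise their floors before running Algorithm 1.

**Theorem 6:** Let $\xi=\beta/(\Delta+2)$ and $\ell=\ln(L^{\max}/\xi)$. Run Algorithm 1 with the floors $(1-\xi)P_n^{\min}+\xi P_n^{\max}/L_n$, and with $\beta\ell$ in place of $\tau$. For the original problem, whatever its floors and caps, this guarantees the fraction

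$$(1-\varepsilon)\,e^{-\beta^2}\operatorname{sech}(\beta\ell).\tag{13}$$

This bound is asymptotically tight when $\beta$ is of order $1/\ln\Delta$.

**Theorem 7:** Fix $\tau_0>0$ and $\varepsilon>0$, and let $\alpha=\alpha(\Delta)$ satisfy $(1-\alpha)\ln\Delta\to\tau_0$. For all sufficiently large $\Delta$, the following hold for networks with one link per node and at most $\Delta$ interferers per link.

(a) For any floors and caps, the algorithm of Theorem 6, run with small enough accuracy parameter, guarantees the fraction $\operatorname{sech}\tau_0-\varepsilon$.

(b) Let $P^{\max}=1/2$, and fix any rational $P^{\min}\in(0,1/\Delta]$. On plain networks, the fraction $\operatorname{sech}\tau_0+\varepsilon$ cannot be guaranteed in $o(\log N)$ rounds. Guaranteeing it in polynomial time is Unique Games-hard under randomized reductions.

Appendix F proves Theorems 6 and 7.

## V. COMPARISON WITH BEST RESPONSE

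In the algorithms of [1], a node maximizes $U$ over its own action while the other actions are held fixed. The next result shows what this rule can lose outside the uniqueness conditions of [1].

**Proposition 2:** Fix $\alpha\in[0,1)$, common bounds $P^{\min}<P^{\max}$, and $\varepsilon>0$. There are bipartite networks with one link per node, one for each of the following properties.

(a) Best response has a fixed point that is a strict local maximum and has utility at most $\varepsilon U^*$.

(b) If best response starts with all links at the floor and with correct messages, its utility never exceeds $(e^{-\tau}+\varepsilon)U^*$, whatever the order of updates.

The proof is in Appendix G. On these networks, Theorem 3 recovers almost all of the optimal utility.

Table I evaluates the worst-case guarantees for the bounds $P^{\min}=0.01$ and $P^{\max}=0.99$ used in the simulations of [1]. It also shows the *equivalent rate* $(U/L)^{1/\beta}$, which is the common link rate that would give utility $U$. The threshold $\operatorname{sech}\tau$ is always less than twice $e^{-\tau}$, but the difference in equivalent rate is large when $\alpha$ is near $1$.

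**TABLE I.** Guaranteed fractions of the optimum as $\varepsilon\to0$.

| $\alpha$ | Floor policy: utility | Algorithm 1: utility | Floor policy: equivalent rate | Algorithm 1: equivalent rate |
|---|---|---|---|---|
| 0.60 | 0.159 | 0.310 | 0.010 | 0.054 |
| 0.80 | 0.399 | 0.688 | 0.010 | 0.154 |
| 0.90 | 0.632 | 0.903 | 0.010 | 0.360 |
| 0.95 | 0.795 | 0.974 | 0.010 | 0.593 |
| 0.99 | 0.955 | 0.999 | 0.010 | 0.900 |

## VI. CONCLUSIONS AND FUTURE WORK

For $\alpha<1$ and arbitrary interference sets, we determined the fraction of the optimal random access utility that can be efficiently guaranteed. It is $\operatorname{sech}\big((1-\alpha)\ln(P^{\max}/P^{\min})\big)$. The same number is the threshold for polynomial time, unless P = NP, and for local algorithms with shared randomness.

Several questions remain. Our hard networks have asymmetric interference and large degrees, so symmetric, geometric, or low-degree topologies may permit a larger fraction. Algorithm 1 is synchronous and sends tables, whereas the algorithms of [1] send scalars asynchronously. We do not know whether the threshold can be reached with such light signalling, or by a local algorithm without shared randomness.

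## APPENDIX

### A. Proof of Theorem 1

If $a=1$, the link's own factor is constant and (6) is an equality, so let $a<1$. For $i\in\mathcal L_n$, put

$$Z(t)=(p_i(t)/P_n^{\max})^\beta\in[a,1],\qquad Q(t)=\prod_{s\in\mathcal N_i}(1-|\mathbf p_s(t)|)^\beta.$$

The totals are nondecreasing in $t$. Hence $Q$ is nonincreasing and equals $\prod_{s\in\mathcal N_i}Y_{i,s}$ almost everywhere. Also $Y_{i,n}=(\gamma_iP_n^{\max})^\beta Z^\downarrow$, where $Z^\downarrow$ is the nonincreasing rearrangement of $Z$.

Since $\operatorname{sech}\tau=2a/(1+a^2)$, we have $\varphi=\operatorname{sech}\tau\cdot\psi$, where $\psi=1/a$ on $(0,1/2]$ and $\psi=a$ on $(1/2,1)$. We must therefore show that

$$\int_0^1\psi ZQ\,dt\ \ge\ \int_0^1Z^\downarrow Q\,dt.\tag{14}$$

The function $Q$ is a nonnegative combination of indicators of intervals $(0,x)$. The function $Z$ is the average of $a+(1-a)\mathbf 1_{\{Z>u\}}$ over $u\in(a,1)$, and $Z^\downarrow$ is the average of the rearrangements of these functions. So it suffices to prove (14) for $Q=\mathbf 1_{(0,x)}$ and $Z=a+(1-a)\mathbf 1_J$, where $J$ is a set of some measure $h$.

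*Case I: $x\le1/2$.* On $(0,x)$ we have $\psi Z\ge1\ge Z^\downarrow$, which gives (14).

*Case II: $x>1/2$.* Write $x=1/2+\sigma$ and $h=1/2+\zeta$. The right side of (14) is

$$ax+(1-a)\min\{x,h\}\le\tfrac12+a\sigma+(1-a)\zeta.\tag{15}$$

The set $J\cap(0,x)$ has measure at least $\sigma+\zeta$. The set $J\cap(0,1/2]$ has measure at least $\zeta^+=\max\{\zeta,0\}$. Hence the left side of (14) is at least

$$\tfrac12+a^2\sigma+(1-a)\big[a(\sigma+\zeta)+(1/a-a)\zeta^+\big]=\tfrac12+a\sigma+(1-a)\big[a\zeta+(1/a-a)\zeta^+\big].$$

The last bracket equals $\zeta/a$ if $\zeta\ge0$, and $a\zeta$ if $\zeta<0$. In both cases it is at least $\zeta$. Comparing with (15) proves (14). ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1:* Consider a node $n$ with $h_n>0$; the other nodes have only one action. Let $e_i=p_i-P_n^{\min}$ and $e=\sum_{i\in\mathcal L_n}e_i\le Kh_n$. Choose $k_i=\lceil(1-\eta)e_i/h_n\rceil$. Then $\sum_ik_i\le(1-\eta)K+L_n\le K$, and $\tilde p_i\ge(1-\eta)p_i$.

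Let $q=1-|\mathbf p_n|$ and $\tilde q=1-|\tilde{\mathbf p}_n|$. Then $\tilde q\ge q+\eta e-L_nh_n$. If $\eta e\ge L_nh_n$, this gives $\tilde q\ge q$. Otherwise $e<L_nh_n/\eta\le Kh_n/2$, so that

$$q=1-P_n^{\max}+Kh_n-e\ge Kh_n/2,\qquad \tilde q\ge q\Big(1-\frac{2L_n}{K}\Big)\ge q\Big(1-\frac{\eta}{\Delta+1}\Big).$$

The product over at most $\Delta$ interferers in (1) thus retains at least the fraction $1-\eta$ of its value. ∎

*Lemma 2:* The increments $w_{s,l}$ are nonnegative and sum to $\bar u_i-b_i$, which gives the bounds on $g_{i,s}$.

For almost every $t$, we have $Y_{i,s}(t)\ge v_{s,l}$ exactly when $\theta_{s,l}>t$. The steps with $\theta_{s,l}>t$ form an initial segment of the list. Therefore

$$\prod_sY_{i,s}(t)=b_i+\sum_{s,l}w_{s,l}\mathbf 1\{t<\theta_{s,l}\}.$$

Integration gives $V_i=b_i+\sum_{s,l}w_{s,l}\theta_{s,l}$, which is (8).

For (9), go through the same list but perform only the steps with $v_{s,l}\le y_{i,s}(\mathbf p_s)$. This run ends at the product $r_i(\mathbf p)^\beta$. Each performed step raises its factor by the same amount as in the full run, while the other factors are no larger than in the full run. It therefore increases the product by at most $w_{s,l}$. ∎

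### C. Proofs of Theorems 2 and 3

*Utility:* Let $\mu_n^m$ and $G_n^m$ denote the quantities in iteration $m$ when the loop runs for all $T$ iterations. Lemma 2 gives $0\le G_n^m\le B_n$. Let $\tilde{\mathbf p}$ be obtained from an optimal solution by Lemma 1.

We use the standard argument of [13]. For $x\in[0,1]$ we have $e^{\eta x}\le1+(e^\eta-1)x$. So iteration $m$ increases $\ln\sum_{\mathcal G_n}\exp(\eta S_n/B_n)$ by at most $(e^\eta-1)\mathbb E_{\mu_n^m}G_n^m/B_n$. This logarithm starts at $\ln|\mathcal G_n|\le L^{\max}\ln(K+1)$ and ends at no less than $\eta\sum_mG_n^m(\tilde{\mathbf p}_n)/B_n$. Since $\eta/(e^\eta-1)\ge1-\eta$, we obtain

$$\sum_{m=1}^T\mathbb E_{\mu_n^m}G_n^m\ge(1-\eta)\sum_{m=1}^TG_n^m(\tilde{\mathbf p}_n)-\frac{B_nL^{\max}\ln(K+1)}{\eta}.\tag{16}$$

By (3), $\sum_nB_n\le(\Delta+1)\Lambda U^*$. Sum (16) over $n$, divide by $T$, and apply (8), (9), and (10). This gives

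$$\frac1T\sum_{m=1}^TV(\boldsymbol\mu^m)\ge(1-\eta)U(\tilde{\mathbf p})-\eta U^*\ge\big[(1-\eta)^3-\eta\big]U^*\ge(1-\varepsilon)U^*.\tag{17}$$

A link depends on other nodes only through their totals. Hence Step 4 yields utility at least $U(\mathbf p(t))$. Theorem 1 and (17) now give the guarantee. Each iteration takes two rounds.

*Running time:* Take $\Lambda=L$, so that $K$ and $T$ are polynomial. The score $S_n$ is a sum of one function of each $k_i$ and one function of $\sum_ik_i$. Thus $\mu_n$ need not be listed: its required marginals follow by dynamic programming over the partial sums of the $k_i$, in time polynomial in $L_n$ and $K$. The same recursion, with maxima in place of sums, performs Step 4.

For fixed $m$, each total $|\mathbf p_n(t)|$ changes at most $K$ times as $t$ varies. So there are at most $NK+1$ vectors of totals. The deterministic version tries all of them for all $m\le T$ and keeps the best output.

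Finite precision is sufficient. Lemma 2 holds for any positive factor tables and any distributions, and Theorem 1 holds for any distributions. Relative errors $\chi$ in the tables change $U$ and $V$ by a factor $(1\pm\chi)^{\Delta+1}$. Relative errors $\chi$ in $\mu_n^m$ change the left side of (16) by a factor $1\pm\chi$. These errors do not accumulate over iterations, and are absorbed by starting with a smaller $\varepsilon$. ∎

*Theorem 3:* With one link per node, a link's own factor is nondecreasing in its transmitter's total. For a link of the second class, its own factor and all its interferers' factors are therefore nonincreasing in $t$. For a link of the first class, they are all nonincreasing in $1-t$. In both cases the expected value of $r_i^\beta$ is exactly $V_i(\boldsymbol\mu)$. The rest of the proof is unchanged. ∎

### D. Proof of Proposition 1

*Construction:* Let $H$ have $\nu$ vertices and maximum degree $d$. Let $M$ be a large constant, and put $M'=\lceil cM\rceil$ and $D=M'+dM$. Each vertex $v$ receives three groups of nodes:

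- a set $\mathcal C_v$ of $M$ *core* nodes;
- a set $\mathcal S_v$ of $M'$ *side* nodes;
- a set of $2D+1$ *padding* nodes, which all interfere with one another.

The *main interferers* of each core link of $v$ are the nodes in

$$\mathcal S_v\cup\bigcup_{u\sim v}\mathcal C_u.$$

Side links have no main interferers. Finally, add the first few padding nodes of $v$ to the interference set of each core and side link of $v$, until that set has exactly $D$ members.

Measure utility in units of $(P^{\max})^\beta(1-P^{\min})^{\beta D}$, and let $C$ be $M\nu$ such units. Put

$$z_n=(p_n/P^{\max})^\beta\in[a,1],\qquad y_n=\big((1-p_n)/(1-P^{\min})\big)^\beta\le1.$$

A core or side link of node $n$ has utility $z_n$ times the product of $y_s$ over its interferers. The padding links of one vertex have total utility at most $(2D+1)(1-P^{\min})^{\beta D}$, which is bounded independently of $D$. We will use the identities

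$$a(1+c)=c,\qquad 1+ac=c+(1-a).\tag{18}$$

*Lower bound:* Let $I$ be a largest independent set. Put the core nodes of vertices in $I$, and the side nodes of vertices outside $I$, at the cap. Put all other nodes at the floor. A vertex in $I$ then contributes at least $M+aM'\ge M(1+ac)$. Any other vertex contributes at least $M'\ge Mc$. By (18), $U^*/C\ge c+(1-a)\iota(H)$.

*Upper bound:* Fix $\lambda\in(0,1)$ and any feasible $\mathbf p$. For a core or side group $\mathcal B$, let $\bar z(\mathcal B)$ be the average of $z_n$ over $\mathcal B$. We claim that, for large $M$,

$$\prod_{n\in\mathcal B}y_n\ge\lambda\quad\Longrightarrow\quad\bar z(\mathcal B)\le a+\lambda.\tag{19}$$

Indeed, $y_n\le e^{-\beta(p_n-P^{\min})}$, so the hypothesis gives $\sum_{n\in\mathcal B}(p_n-P^{\min})\le\ln(1/\lambda)/\beta$. By Jensen's inequality,

$$\bar z(\mathcal B)\le\left(\frac{P^{\min}+\ln(1/\lambda)/(\beta|\mathcal B|)}{P^{\max}}\right)^\beta,$$

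and the right side tends to $a$ as $M\to\infty$.

Call $v$ *clear* if the product of $y_s$ over its main interferers is at least $\lambda$. By (19), a clear vertex satisfies

$$\bar z(\mathcal S_v)\le a+\lambda,\qquad \bar z(\mathcal C_u)\le a+\lambda\quad\text{for all }u\sim v.$$

Up to a term that vanishes as $M\to\infty$, uniformly in $H$ and $\mathbf p$, the contribution of $v$ divided by $M$ is bounded as follows.

1. If $v$ is not clear, it is at most $\lambda+c$.
2. If $v$ is clear and $\bar z(\mathcal C_v)\le a+\lambda$, it is at most $(a+\lambda)(1+c)=c+\lambda(1+c)$.
3. If $v$ is clear and $\bar z(\mathcal C_v)>a+\lambda$, it is at most $1+c(a+\lambda)=c+(1-a)+c\lambda$.

No two vertices of the third kind are adjacent. Hence

$$U(\mathbf p)/C\le c+(1-a)\iota(H)+\lambda(1+c)+o(1).$$

Choosing $\lambda$ small and then $M$ large proves (11). The constant $M$ does not depend on $H$, so the construction is polynomial. ∎

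### E. Proofs of Theorems 4 and 5

*Theorem 4:* Apply Proposition 1. If $\iota(H)\ge1/2-\delta$, then $U^*/C\ge c+(1-a)/2-2\delta$. If $\iota(H)\le\delta$, then $U^*/C\le c+2\delta$. By (12), the ratio of the second bound to the first tends to $\operatorname{sech}\tau$ as $\delta\to0$. For small $\delta$, evaluating the output of an algorithm that guarantees $\operatorname{sech}\tau+\varepsilon$ therefore distinguishes the two cases. ∎

*Theorem 5:* We use the non-bipartite graphs of Lubotzky, Phillips, and Sarnak [18]. Whenever $d-1$ is a prime congruent to $1$ modulo $4$, there are $d$-regular graphs $H$ of arbitrarily large order $\nu$ with girth $\Omega(\log\nu)$ and $\iota(H)\le2\sqrt{d-1}/d$. Fix $d$ so that this bound is at most $\delta$.

Let $H_0$ be two disjoint copies of $H$, and let $H_1$ be the bipartite double cover of $H$. Both are $d$-regular, have $2\nu$ vertices, and have girth at least that of $H$. Moreover, $\iota(H_0)\le\delta$ and $\iota(H_1)\ge1/2$.

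The two networks of Appendix D have the same $N=\Theta(\nu)$, the same $C$, and at most $\Delta=2D$ interferers per link. By (11) and (12), their optimal values satisfy $U_0^*<(\operatorname{sech}\tau+\varepsilon)U_1^*$ when $\delta$ is small.

Assign the identifiers by a uniformly random permutation, and run any algorithm for $R$ rounds. Neighboring nodes belong to equal or adjacent vertices. So the utility contributed by a vertex $v$ is determined by the random bits and by the labeled network within graph distance $R+2$ of $v$.

If $2R+5$ is less than the girth, this part of the graph is the same tree for every vertex of $H_0$ and of $H_1$. The expected utility is then equal on the two networks, and so it is at most $U_0^*$. For some assignment of identifiers, the algorithm thus fails to reach $(\operatorname{sech}\tau+\varepsilon)U_1^*$ on the second network. The girth condition holds for $R\le c_0\ln N$, with a suitable $c_0>0$ and all large $\nu$. ∎

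### F. Proofs of Theorems 6 and 7

*Theorem 6:* Each new floor lies between $P_n^{\min}$ and $P_n^{\max}/L_n$, so the new feasible region is a nonempty subset of $\mathcal P$. Its ratios of cap to floor are at most $L^{\max}/\xi=e^\ell$.

For $\mathbf p\in\mathcal P$, the vector $\hat p_i=(1-\xi)p_i+\xi P_n^{\max}/L_n$, $i\in\mathcal L_n$, lies in the new region. It satisfies $\hat p_i\ge(1-\xi)p_i$ and $1-|\hat{\mathbf p}_n|\ge(1-\xi)(1-|\mathbf p_n|)$. Since $\xi/(1-\xi)\le\beta/(\Delta+1)$,

$$r_i(\hat{\mathbf p})\ge(1-\xi)^{\Delta+1}r_i(\mathbf p)\ge e^{-\beta}r_i(\mathbf p).$$

The new optimal value is therefore at least $e^{-\beta^2}U^*$. Theorem 2 gives (13). ∎

*Theorem 7:* Here $L^{\max}=1$, $\beta\to0$, and $\beta\ell\to\tau_0$. Part (a) follows from (13).

For part (b), fix $d$ and consider graphs $H$ of maximum degree at most $d$. Put $a=e^{-\tau_0}$ and $c=a/(1-a)$. Use the construction of Appendix D without padding nodes, with $M=\lfloor\Delta/(d+c+1)\rfloor$. Each link then has at most $\Delta$ interferers. Now let $z_n=p_n^\beta$, $y_n=(1-p_n)^\beta$, and $C=M\nu$. We show that (11) holds for all large $\Delta$, uniformly in $H$ and in $P^{\min}\le1/\Delta$.

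For the lower bound, use the probabilities $1/2$ and $1/\Delta$ in place of the cap and the floor. The values of $z_n$ are $2^{-\beta}\to1$ and $\Delta^{-\beta}\to a$. The interference factor of a core link of a vertex in $I$ is at least $(1-1/\Delta)^{\Delta\beta}\to1$.

The upper bound used only $z_n\le1$, $y_n\le1$, and (19). If $\prod_{n\in\mathcal B}y_n\ge\lambda$, then $\sum_{n\in\mathcal B}p_n\le\ln(1/\lambda)/\beta$. Since $|\mathcal B|=\Theta(\Delta)$, Jensen's inequality gives

$$\bar z(\mathcal B)\le\left(\frac{\ln(1/\lambda)}{\beta|\mathcal B|}\right)^\beta=\left(\frac{\Theta(\ln\Delta)}{\Delta}\right)^\beta\to a.$$

So (19) holds for large $\Delta$, and (11) follows.

The proof of Theorem 5 uses graphs of a fixed degree and now applies unchanged. For hardness, we use the result of Austrin, Khot, and Safra [19]: for every $\delta>0$ there is $d$ such that distinguishing $\iota\ge1/2-\delta$ from $\iota\le\delta$ on graphs of maximum degree $d$ is Unique Games-hard under randomized reductions. The proof of Theorem 4 then applies. ∎

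### G. Proof of Proposition 2

Take $M$ nodes whose links have peak rate $1$ and no interferers. Add a hub node $0$ that interferes with no link, and whose link is interfered with by all $M$ nodes. With $z_n$ and $y_n$ as in Appendix D, the utility in units of $(P^{\max})^\beta$ is

$$U=\sum_{n=1}^Mz_n+Wz_0\prod_{n=1}^My_n,$$

where the hub's peak rate sets $W>0$ to any desired value. This function is concave in each probability separately and increasing in $p_0$. Clearly $U^*\ge\max\{M,W\}$.

(a) Let $W=M^2$ and $\kappa=((1-P^{\max})/(1-P^{\min}))^\beta<1$. When all nodes are at the cap, we have for $n\ge1$

$$\frac{\partial U}{\partial p_n}=\frac{\beta}{P^{\max}}-\frac{\beta M^2\kappa^M}{1-P^{\max}},$$

which is positive for large $M$. This point is thus a fixed point and a strict local maximum. Its utility is $M+M^2\kappa^M=o(U^*)$.

(b) Let $W=1/P^{\min}$. When nodes $1,\dots,M$ are at the floor, every value of $p_0$ has $z_0\ge a$. Hence, for $n\ge1$,

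$$\frac{\partial U}{\partial p_n}\le\beta a\left(\frac1{P^{\min}}-\frac{W}{1-P^{\min}}\right)<0.$$

These nodes never leave the floor. The utility stays at most $aM+W\le(a+W/M)U^*$, and taking $M$ large completes the proof. ∎
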